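\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{Trading data against computation in state-feedback design of polynomial systems under Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A guarantee for a data-driven controller is usually obtained from a sum-of-squares (SOS) program that covers all systems in a credibility region. We ask how many samples such a guarantee has to cost. We consider polynomial systems of fixed degree $k\geq2$ with $n$ states, Gaussian measurement noise, and stabilization on a ball under state and input constraints. For Gaussian sample points and systems with an SOS certificate of fixed degree and margin, we construct a hierarchy of semidefinite programs with both a Frequentist and a Bayesian guarantee. Its first level has polynomial size and needs $O(n^{(3k+1)/2})$ samples. Its last level has exponential size and needs $O(n^{k+1})$ samples. Conversely, for every bounded system and all bounded sample points fixed in advance, a Frequentist guarantee requires order $n^{k+1}$ samples. If the tensor PCA conjecture holds, it requires $n^{(3k+1)/2-o(1)}$ samples in polynomial time. For sufficiently exciting data, the latter bound also applies to Bayesian guarantees, whereas a design that is robust for the whole credibility ellipsoid requires order $n^{2k+1}$ samples.
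\end{abstract}

\end{frontmatter}

\section{Introduction}

When no model is available, a controller has to be computed from measurements, and its guarantee has to account for their noise. The standard procedure has two steps. One first collects all plausible systems in a set and then solves a robust control problem for this set. For linear systems, the second step is handled by the matrix S-lemma \citep{vW22}, and the required amount of data has been studied in detail \citep{Ts23}.

For polynomial systems, the robust problem is relaxed to a sum-of-squares (SOS) program \citep{DS21,GDT22,BDT22}. Taylor polynomials carry this approach over to smooth systems, see the survey of \cite{MSA23b}. Under Gaussian noise, \cite{MSA23a} build on \cite{Um19} and use a credibility ellipsoid for the Taylor coefficients. They report that their Frequentist alternative is much more conservative. Further noise models were proposed by \cite{Br26} and \cite{HCW26}, and \cite{KM26} study sample sizes for Lyapunov-based control.

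Convex synthesis conditions are motivated by tractability, since even deciding the stability of a known cubic system is NP-hard \citep{Ah12}. However, we are not aware of a result that tells how much data is lost by the choice of the set, and how much by insisting on a tractable design. In this work, we determine both losses for polynomial dynamics of fixed degree $k$ as the number of states $n$ grows.

Our first contribution is a region that is valid in the Frequentist and in the Bayesian sense, together with a hierarchy of SOS programs for it. Suppose that the sample points are Gaussian and that the true system has an SOS certificate of fixed degree and margin. Then level $\ell\in\{0,\dots,n-1\}$ returns a controller from $O(n^{k+1}\omega_\ell)$ samples, where
\begin{equation}\label{omega}
\omega_\ell=\min\Big\{n^{\frac{k-1}{2}},\ \Big(\frac{n}{\ell+1}\Big)^{\lfloor k/2\rfloor}\Big\}.
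\end{equation}
In the Frequentist sense, this extends to smooth systems with a small Taylor remainder if their best polynomial fit has such a certificate.

Our second contribution shows that both ends of the hierarchy are optimal. For every bounded system and all bounded sample points fixed in advance, a Frequentist guarantee needs order $n^{k+1}$ samples. In polynomial time, it needs $n^{(3k+1)/2-o(1)}$ samples, provided that the conjectured hardness of tensor principal component analysis (PCA) holds. For sufficiently exciting data, the second bound also covers Bayesian guarantees, and we prove unconditionally that designs for the credibility ellipsoid need order $n^{2k+1}$ samples. For cubic systems, the ellipsoid thus costs at least $n^7$ samples, a tractable design $n^5$, and an unrestricted design $n^4$.

We draw on several ideas from statistics and complexity theory. Trading data against the tightness of a relaxation goes back to \cite{CJ13}. SOS certificates for random tensors are due to \cite{HSS15}, and their improvement with the level to \cite{BGL17}, see also \cite{WEM19} and \cite{Ha20}. Hardness of certification by planting follows \cite{BR13} and \cite{BKW20}. We add a matrix-valued certificate without logarithmic losses that fits a convex synthesis. We also add a planted instability that adapts to the sample points and defeats every admissible input.

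Sections~\ref{SecNot} and~\ref{SecProb} fix the notation and the problem. Section~\ref{SecRep} introduces norms for the unknown coefficients, which Section~\ref{SecInf} uses for the inference. The design follows in Section~\ref{SecSyn}, the lower bounds in Section~\ref{SecLow}, and an example in Section~\ref{SecEx}.

\section{Notation}\label{SecNot}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Furthermore, $\He(A)=A+A^T$, $A^\dagger$ is the pseudoinverse, and $\bar x=[1\ \,x^T]^T$. An array is standard Gaussian if its entries are independent $\mathcal N(0,1)$ variables.

A polynomial matrix is SOS if it equals $H^TH$ for a polynomial matrix $H$. The cone $\cC_{\ell,j}$ consists of the symmetric polynomial matrices $P$ with
\begin{equation*}
|\bar x|^{2\ell}P(x)=P_0(x)+(1-|x|^2)P_1(x),
\end{equation*}
where $P_0,P_1$ are SOS and both summands have degree at most $2(\ell+j)$. Its elements are positive semidefinite for $|x|\leq1$, and $\cC_{0,j}\subseteq\cC_{\ell,j}$. If $P\in\cC_{\ell,j}$ and $H$ has degree at most $j$, then $H^TPH\in\cC_{\ell,2j}$.

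Let $Z$ be centred Gaussian with covariance at most $\tau^2I$, let $G$ be standard Gaussian, and let $\nu\leq L|\cdot|$ be a seminorm. Jensen's inequality and Gaussian concentration give
\begin{equation}\label{Gauss}
\begin{gathered}
\E\nu(Z)\leq\tau\E\nu(G),\\
\Pr\big(\nu(Z)>\tau\E\nu(G)+\tau Lt\big)\leq e^{-t^2/2}.
\end{gathered}
\end{equation}

\section{Problem formulation}\label{SecProb}

Consider the unknown system
\begin{equation}\label{Sys}
\dot x=F(x,u)=f(x)+B(x)u
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $1\leq m\leq n$, and $f(0)=0$.

\begin{assum}\label{A1}
For a known $k\geq2$, the matrix $B$ is polynomial of degree at most $k-1$. The derivative of $f$ of order $k+1$ is continuous, and its operator norm is at most a known $M\geq0$.
\end{assum}
\begin{assum}\label{A2}
The data are $\dot{\tilde x}_i=F(\tilde x_i,\tilde u_i)+\tilde\varepsilon_i$ for $i=1,\dots,S$. The sample points $(\tilde x_i,\tilde u_i)$ are chosen before the noise is drawn. The $\tilde\varepsilon_i\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sigma>0$ is known.
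\end{assum}

Both assumptions hold throughout. The case $M=0$ is that of polynomial systems. We call the sample points \emph{Gaussian} if they are independent with distribution $\mathcal N(0,\frac1{4n}I)$. The sampled states then have norm about $1/2$.

Fix $\gamma\in(0,1)$ and $\delta\in[3/4,1)$. A locally Lipschitz feedback \emph{succeeds} if every closed-loop solution with $|x(0)|^2\leq\gamma$ converges to zero and satisfies, at all times,
\begin{equation}\label{Constr}
|x|\leq1,\qquad |u|^2\leq1/\gamma.
\end{equation}
A \emph{method} is a possibly randomized algorithm that receives the data and either returns a feedback or abstains. We distinguish two guarantees.
\begin{itemize}
\item \emph{Frequentist:} For the given sample points and every admissible system, the probability of returning an unsuccessful feedback is at most $1-\delta$.
\item \emph{Bayesian:} A feedback is returned only if its posterior probability of success is at least $\delta$. As in \cite{MSA23a}, the prior on the Taylor coefficients of $F$ is uniform and the remainder is deterministic.
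\end{itemize}
Since abstaining is always safe, the question is how large $S$ has to be for a method to return a feedback.

We also fix a certificate degree $d\geq k$ and a bound $\Lambda\geq1$. The symbols $c,C,C_0,C_1$ denote positive constants that depend only on $k,d,\gamma,\delta,\sigma,\Lambda$. The values of $c$ and $C$ may change between occurrences.

\section{Tensor representation of the dynamics}\label{SecRep}

Define the regressor $\zeta(x,u)=\bar x^{\otimes(k-1)}\otimes[x^T\ u^T]^T$, and let $\mathcal Z$ be the span of its values. Counting monomials shows that $q=\dim\mathcal Z$ satisfies $n^k/k!\leq q\leq Cn^k$. By Taylor's theorem,
\begin{equation*}
F(x,u)=\Theta^*\zeta(x,u)+R(x),\qquad|R(x)|\leq M|x|^{k+1},
\end{equation*}
where the matrix $\Theta^*$ of Taylor coefficients is made unique by requiring its rows to lie in $\mathcal Z$. For any matrix $\Theta$ of this size,
\begin{equation*}
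\Theta\zeta(x,u)=A_\Theta(x)\begin{bmatrix}x\\u\end{bmatrix},\quad A_\Theta(x)=\Theta(\bar x^{\otimes(k-1)}\otimes I).
\end{equation*}
We measure coefficient errors by the seminorms
\begin{align*}
\|\Theta\|_{(\infty)}&=\max_{|x|\leq1}\|A_\Theta(x)\|,\\
\|\Theta\|_{(\ell)}&=\inf\left\{\varrho\geq0:\begin{bmatrix}\varrho I&A_\Theta\\A_\Theta^T&\varrho I\end{bmatrix}\in\cC_{\ell,d}\right\}.
\end{align*}
The first is the effect of an error on the system. The second is the bound on this effect that an SOS program of level $\ell$ can verify. Clearly, $\|\Theta\|_{(\infty)}\leq\|\Theta\|_{(\ell)}\leq\|\Theta\|_{(0)}$.

\begin{lem}\label{LemUnf}
Let $\phi_1,\phi_2$ be polynomial vectors with $|\phi_i|^2=|\bar x|^{2(\ell+a_i)}$ for integers $0\leq a_i\leq k$. If
\begin{equation*}
|\bar x|^{2\ell}A_\Theta(x)=(\phi_1\otimes I)^TX(\phi_2\otimes I)
\end{equation*}
for a constant matrix $X$, then $\|\Theta\|_{(\ell)}\leq2^{(a_1+a_2)/2}\|X\|$. In particular, all the seminorms above are at most $2^{(k-1)/2}\|\Theta\|_F$.
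\end{lem}
\begin{pf}
Let $t=2^{(a_2-a_1)/2}$. The block matrix with diagonal blocks $t\|X\|I$ and $t^{-1}\|X\|I$ and off-diagonal blocks $X$ and $X^T$ is positive semidefinite. A congruence with $\operatorname{diag}(\phi_1\otimes I,\phi_2\otimes I)$ shows that
\begin{equation*}
|\bar x|^{2\ell}\begin{bmatrix}t\|X\||\bar x|^{2a_1}I&A_\Theta\\A_\Theta^T&t^{-1}\|X\||\bar x|^{2a_2}I\end{bmatrix}
\end{equation*}
is SOS. We may replace $|\bar x|^{2a_i}$ by $2^{a_i}$ because
\begin{equation}\label{Geo}
2^a-|\bar x|^{2a}=(1-|x|^2)\sum\nolimits_{j=0}^{a-1}2^{a-1-j}|\bar x|^{2j}.
\end{equation}
For the last claim, take $\ell=0$, $\phi_1=1$, $\phi_2=\bar x^{\otimes(k-1)}$, and $X=\Theta$.\hfill\qed
\end{pf}

To evaluate the seminorms on Gaussian noise, we need the following result.

\begin{lem}[\cite{HT99}]\label{LemHT}
Let $G_j$ be independent standard Gaussian matrices of equal size, with at most $n_1$ rows and columns. Let $A_j$ be fixed matrices of equal size, with at most $n_2$ rows and columns. Then $\E\|\sum_jA_j\otimes G_j\|$ is at most a universal constant times
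\begin{equation*}
\big(\sqrt{n_1}+\sqrt{\log n_2}\big)\max\Big\{\big\|\textstyle\sum A_jA_j^T\big\|,\big\|\sum A_j^TA_j\big\|\Big\}^{1/2}.
\end{equation*}
\end{lem}
This form is stated in \cite{Pi14} for complex square matrices. The real rectangular case follows by padding with zeros and taking conditional expectations.

\begin{thm}\label{ThmNorm}
Let $G$ be standard Gaussian of the size of $\Theta^*$, and let $0\leq\ell\leq n-1$. Then
\begin{align*}
\E\|G\|_{(\infty)}&\leq2^{\frac{k-1}2}(k+1)\sqrt{n+m},\\
\E\|G\|_{(\ell)}&\leq C\sqrt{n\,\omega_\ell}.
\end{align*}
\end{thm}
\begin{pf}
We view $G$ as a tensor of order $k+1$. Unit vectors satisfy
\begin{equation*}
\big|\textstyle\bigotimes_j w_j-\bigotimes_j w_j'\big|^2\leq\sum_j|w_j-w_j'|^2,
\end{equation*}
which follows by induction from $1-ab\leq(1-a)+(1-b)$ for $a,b\leq1$. By the Sudakov--Fernique inequality, the expected maximum of $\langle G,\bigotimes_jw_j\rangle$ is thus at most $(k+1)\sqrt{n+m}$. Since $|\bar x|^2\leq2$ on the unit ball, the first bound follows.

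Next, we obtain the second entry of the minimum in \eqref{omega}. Let $\psi_j$ be the vector with entries $\sqrt{j!/\iota!}\,\bar x^\iota$, where $\iota\in\mathbb N^{n+1}$ and $|\iota|_1=j$. Then $|\psi_j|^2=|\bar x|^{2j}$. For $i=0,\dots,n$, let $J_i$ map the basis vector with index $\iota$, $|\iota|_1=j+1$, to $\sqrt{\iota_i/(j+1)}$ times the basis vector whose $i$-th index is lowered by one. A direct calculation gives $J_i\psi_{j+1}=\bar x_i\psi_j$ and
\begin{equation*}
\sum\nolimits_iJ_i^TJ_i=I,\qquad\sum\nolimits_iJ_iJ_i^T=\Big(1+\frac n{j+1}\Big)I.
\end{equation*}
For a word $\alpha\in\{0,\dots,n\}^a$, let $J_\alpha=J_{\alpha_1}\cdots J_{\alpha_a}$ map from degree $\ell+a$ to degree $\ell$, and let $\bar x_\alpha=\bar x_{\alpha_1}\cdots\bar x_{\alpha_a}$. With $\kappa=1+n/(\ell+1)$, we get $J_\alpha\psi_{\ell+a}=\bar x_\alpha\psi_\ell$ and
\begin{equation*}
\sum\nolimits_\alpha J_\alpha^TJ_\alpha=I,\qquad\sum\nolimits_\alpha J_\alpha J_\alpha^T\preceq\kappa^aI.
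\end{equation*}
Put $a_1=\lfloor k/2\rfloor$ and $a_2=k-1-a_1\leq a_1$. We can write $A_G(x)=\sum G_{\alpha\beta}\bar x_\alpha\bar x_\beta$, where $\alpha$ and $\beta$ have lengths $a_1$ and $a_2$, and the $G_{\alpha\beta}$ are independent standard Gaussian $n\times(n+m)$ matrices. Lemma~\ref{LemUnf} applies with $\phi_i=\psi_{\ell+a_i}$ and
\begin{equation*}
X=\sum\nolimits_{\alpha,\beta}J_\alpha^TJ_\beta\otimes G_{\alpha\beta}.
\end{equation*}
For the matrices $J_\alpha^TJ_\beta$, both sums in Lemma~\ref{LemHT} are at most $\kappa^{a_1}I$. Their dimensions are at most $2^{n+\ell+k}$, so that $\log n_2\leq Cn$. Hence $\E\|X\|\leq C\sqrt{n\kappa^{a_1}}$. As $\kappa\leq2n/(\ell+1)$, this completes the proof for odd $k$.

For $k=2a$, it remains to show $\E\|G\|_{(0)}\leq Cn^{(k+1)/4}$. Here we adapt the squaring argument of \cite{HSS15}. The $i$-th entry of $A_G(x)y$ equals $\xi^TG_i\xi'$ with $\xi=y\otimes\bar x^{\otimes(a-1)}$ and $\xi'=\bar x^{\otimes a}$. The $G_i$ are independent standard Gaussian matrices with at most $Cn^a$ rows and columns. For $Z=\sum_i(G_i\otimes G_i^T-\E\,G_i\otimes G_i^T)$, we obtain
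\begin{equation*}
|A_G(x)y|^2=n|y|^2|\bar x|^{2(k-1)}+(\xi\otimes\xi')^TZ(\xi'\otimes\xi).
\end{equation*}
Both $\xi\otimes\xi'$ and $\xi'\otimes\xi$ are linear in $y$ and have squared norm $|y|^2|\bar x|^{2(k-1)}$. Therefore, the matrix $(n+\|Z\|)|\bar x|^{2(k-1)}I-A_G^TA_G$ is SOS. By \eqref{Geo}, we get $\varrho^2I-A_G^TA_G\in\cC_{0,d}$ for $\varrho^2=2^{k-1}(n+\|Z\|)$. Adding the SOS matrix $[\varrho I\ A_G]^T[\varrho I\ A_G]$ to $\operatorname{diag}(0,\varrho^2I-A_G^TA_G)$ and dividing by $\varrho$ yields $\|G\|_{(0)}\leq\varrho$.

Finally, let $G_i'$ be independent copies of $G_i$. The matrices $H_i=(G_i+G_i')/\sqrt2$ and $K_i=(G_i-G_i')/\sqrt2$ are independent and standard Gaussian, and
\begin{equation*}
G_i\otimes G_i^T-G_i'\otimes G_i'^T=H_i\otimes K_i^T+K_i\otimes H_i^T.
\end{equation*}
Thus $\E\|Z\|\leq2\E\|\sum_iH_i\otimes K_i^T\|$. We apply Lemma~\ref{LemHT} conditionally on the $H_i$. Stacking the $H_i$ horizontally or vertically gives a Gaussian matrix of expected norm at most $Cn^{(a+1)/2}$. Hence $\E\|Z\|\leq Cn^{a/2}n^{(a+1)/2}=Cn^{(k+1)/2}$.\hfill\qed
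\end{pf}

\section{Gaussian inference of the coefficients}\label{SecInf}

Let $\zeta_i=\zeta(\tilde x_i,\tilde u_i)$ and $\Sigma=\sum_i\zeta_i\zeta_i^T$. Suppose that the smallest eigenvalue $s$ of $\Sigma$ on $\mathcal Z$ is positive, and put $\tau=\sigma/\sqrt s$. We use the least-squares estimate $\hat\Theta=\sum_i\dot{\tilde x}_i\zeta_i^T\Sigma^\dagger$ and define
\begin{equation*}
\bar M=\frac M\sigma\Big(\sum\nolimits_i|\tilde x_i|^{2k+2}\Big)^{1/2}.
\end{equation*}

\begin{lem}\label{LemReg}
Let $\ell\in\{0,\dots,n-1,\infty\}$ and $t\geq0$. With probability at least $1-e^{-t^2/2}$,
\begin{equation*}
\|\hat\Theta-\Theta^*\|_{(\ell)}\leq\tau\E\|G\|_{(\ell)}+2^{\frac{k-1}2}\tau(t+\bar M).
\end{equation*}
This holds over the noise for fixed $\Theta^*$, and under the posterior of $\Theta^*$ for fixed data.
\end{lem}
\begin{pf}
The matrix $\Theta_R=\sum_iR(\tilde x_i)\zeta_i^T\Sigma^\dagger$ satisfies $\|\Theta_R\|_F\leq\tau\bar M$. In both cases, $\hat\Theta-\Theta^*-\Theta_R$ has independent centred Gaussian rows with covariance $\sigma^2\Sigma^\dagger\preceq\tau^2I$. Now apply \eqref{Gauss} and Lemma~\ref{LemUnf}.\hfill\qed
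\end{pf}

By Theorem~\ref{ThmNorm}, the set $\{\Theta:\|\hat\Theta-\Theta\|_{(\infty)}\leq r\}$ with
\begin{equation}\label{Rad}
r=2^{\frac{k-1}2}\tau\Big((k+1)\sqrt{n+m}+\sqrt{2\log\tfrac1{1-\delta}}+\bar M\Big)
\end{equation}
is therefore both a confidence region and a credibility region of level $\delta$. For $M=0$, its radius is of order $\tau\sqrt n$, although the number of unknown coefficients is $nq$. It remains to relate $\tau$ to $S$.

\begin{lem}\label{LemExc}
For Gaussian sample points and $S\geq Cn^k$, we have $\tau^2\leq Cn^k/S$ and $\bar M\leq CM\sqrt S$ with probability at least $1-(1-\delta)/2$.
\end{lem}
\begin{pf}
Let $w=(x,u)\sim\mathcal N(0,hI)$ with $h=1/(4n)$. For $\theta_0\in\R$ and $\theta\in\mathcal Z$, write $p=\theta_0+\theta^T\zeta=\sum_{j=0}^k\langle T_j,w^{\otimes j}\rangle$ with symmetric tensors $T_j$. The Hermite expansion gives
\begin{equation*}
\E p^2=\sum\nolimits_{j=0}^k\frac{h^j}{j!}\|\E D^jp\|_F^2.
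\end{equation*}
Here, $\E D^jp$ equals $j!\,T_j$ plus a combination of the repeated partial traces $h^i\tr^iT_{j+2i}$, $i\geq1$, with coefficients depending only on $i$ and $j$. Moreover, $h\|\tr T\|_F\leq h\sqrt{2n}\|T\|_F\leq\|T\|_F$. Downward induction on $j$ thus yields $\sum_j\|T_j\|_F^2\leq Cn^k\E p^2$.

Since $\theta\in\mathcal Z$, it is the shortest vector that represents $p-\theta_0$. The tensors $T_j$ provide a representation of squared length at most $k^2\sum_j\|T_j\|_F^2$. Hence
\begin{equation}\label{Pop}
\theta_0^2+|\theta|^2\leq Cn^k\,\E(\theta_0+\theta^T\zeta)^2.
\end{equation}
Gaussian hypercontractivity gives $\E p^4\leq9^k(\E p^2)^2$. Under such a moment bound, \cite{Ol16} proves that the empirical second-moment matrix in dimension $q$ dominates half of its mean with probability $1-\alpha$, once $S\geq C(q+\log(2/\alpha))$. Thus $s\geq cS/n^k$. The bound on $\bar M$ is Markov's inequality.\hfill\qed
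\end{pf}

\section{A hierarchy of state-feedback designs}\label{SecSyn}

\subsection{Stabilization and sample size}

We use the state-dependent parametrization of \cite{PPW04} with the multiplier $|\bar x|^{2\ell}$ of \cite{Re95}. The program of level $\ell$ searches for a symmetric matrix $Q$ and a polynomial matrix $Y(x)$ of degree at most $d$ such that $N=[Q\ \,Y^T]^T$ satisfies
\begin{subequations}\label{Prog}
\begin{gather}
Q\succeq\gamma I,\\
\begin{bmatrix}I&N^T\\N&I\end{bmatrix}\in\cC_{0,d},\label{ProgB}\\
-\He(A_{\hat\Theta}N)-(\gamma+2r+2M)I\in\cC_{\ell,2d}.\label{ProgC}
\end{gather}
\end{subequations}
If the program is feasible, we return $u(x)=Y(x)Q^{-1}x$. Otherwise, and also if $s=0$, we abstain. This is a single semidefinite program with blocks of size at most $3n\binom{n+\ell+2d}{n}$.

We call $\Theta$ \emph{certifiable} if some $Q\succeq2\gamma I$ and $Y$ satisfy \eqref{ProgB} and
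\begin{equation}\label{Cert}
-\He(A_\Theta N)-2\gamma I\in\cC_{0,2d}.
\end{equation}
In words, the model-based SOS design works with a margin if $\Theta$ is known. This property is needed only for feasibility and plays no role in the guarantee.

\begin{lem}\label{LemDet}
Let $|F(x,u)-\Theta\zeta(x,u)|\leq M|x|$ for $|x|\leq1$.
\begin{enumerate}
\item[(a)] If $\|\hat\Theta-\Theta\|_{(\infty)}\leq r$, then every solution of \eqref{Prog} gives a successful, exponentially stabilizing feedback.
\item[(b)] If $\Theta$ is certifiable and $\|\hat\Theta-\Theta\|_{(\ell)}+r+M\leq\gamma/8$, then \eqref{Prog} is feasible.
\end{enumerate}
\end{lem}
\begin{pf}
(a) By \eqref{ProgB}, $\|N(x)\|\leq1$ on the unit ball, so $\gamma I\preceq Q\preceq I$. The ellipsoid $\{x^TQ^{-1}x\leq1\}$ therefore lies in the unit ball and contains $\{|x|^2\leq\gamma\}$. Let $x$ be in this ellipsoid and put $y=Q^{-1}x$. Then $(x,u)=Ny$, $|x|\leq|y|$, and $|u|^2\leq|y|^2\leq1/\gamma$. By \eqref{ProgC},
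\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}x^TQ^{-1}x&\leq y^T\He(A_{\hat\Theta}N)y+2(r+M)|y|^2\\
&\leq-\gamma|y|^2\leq-\gamma x^TQ^{-1}x.
\end{align*}
(b) Take $N$ from \eqref{Cert}, and let $\Delta=\hat\Theta-\Theta$ and $\varrho>\|\Delta\|_{(\ell)}$. We apply the congruence with $[I\ \,{-N^T}]^T$ to the matrix defining $\|\Delta\|_{(\ell)}$ and to \eqref{ProgB}. This shows that $\varrho(I+N^TN)-\He(A_\Delta N)$ and $I-N^TN$ belong to $\cC_{\ell,2d}$. Hence
\begin{equation}\label{Pert}
2\varrho I-\He(A_\Delta N)\in\cC_{\ell,2d}.
\end{equation}
For $\varrho$ close to $\|\Delta\|_{(\ell)}$, the sum of \eqref{Cert} and \eqref{Pert} implies \eqref{ProgC}.\hfill\qed
\end{pf}

\begin{thm}\label{ThmUp}
Let $0\leq\ell\leq n-1$. For arbitrary sample points, the method \eqref{Prog} with radius \eqref{Rad} has both the Frequentist and the Bayesian guarantee. Moreover, suppose that $\Theta^*$ is certifiable, $M\leq cn^{-k/2}$, and the sample points are Gaussian with
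\begin{equation*}
S\geq Cn^{k+1}\omega_\ell.
\end{equation*}
Then the method returns a feedback with probability at least $\delta$.
\end{thm}
\begin{pf}
The guarantees follow from Lemma~\ref{LemReg} for $\ell=\infty$ and Lemma~\ref{LemDet}(a). By Theorem~\ref{ThmNorm} and Lemmas~\ref{LemReg} and~\ref{LemExc}, with probability at least $\delta$,
\begin{equation*}
\|\hat\Theta-\Theta^*\|_{(\ell)}+r+M\leq C\sqrt{n^{k+1}\omega_\ell/S}+CMn^{k/2}.
\end{equation*}
For suitable constants in the statement, this is at most $\gamma/8$, and Lemma~\ref{LemDet}(b) applies.\hfill\qed
\end{pf}

Level $n-1$ has size $2^{O(n)}$ and needs $O(n^{k+1})$ samples. Level $0$ has polynomial size and needs $O(n^{(3k+1)/2})$ samples. In the situation of Lemma~\ref{LemDet}(b), the matrix $\frac34N$ leaves a constant slack in every constraint. Furthermore, integrating the SOS identities of level $0$ over the unit ball bounds their Gram matrices polynomially. Hence, the ellipsoid method finds a solution in polynomial time.

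Note that the radius $r$ is the same at all levels. The additional samples of the low levels are not needed to locate the true system. They are needed to keep the noisy estimate certifiable.

\subsection{Extension to remainders of constant size}

The condition $M\leq cn^{-k/2}$ arises because $\bar M$ accounts for the worst case at every sample. It can be dropped if the probability also refers to the sample points and a bound on $F$ is known.

To this end, let $w_i=(\tilde x_i,\tilde u_i)$ be Gaussian, $\zeta^+=[1\ \,\zeta^T]^T$, and $\Sigma_0=\E\,\zeta^+\zeta^{+T}$. Put $h_i=\Sigma_0^\dagger\zeta^+(w_i)$ if $|w_i|\leq1$ and $h_i=0$ otherwise. We define $\bar\Theta$ and $\check\Theta$ by deleting the first column of
\begin{equation*}
\E[F\zeta^{+T}]\Sigma_0^\dagger\quad\text{and}\quad\frac1S\sum\nolimits_i\dot{\tilde x}_ih_i^T,
\end{equation*}
respectively. Thus, $\bar\Theta\zeta$ is the best mean-square polynomial fit of $F$ without its constant term.

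\begin{prop}\label{PropRem}
Let $n\geq C$, $M\leq c$, $S\geq Cn^{k+1}\omega_\ell$, and $|F(w)|\leq\Lambda(1+|w|)^{k+1}$ for all $w$. In \eqref{Prog}, replace $\hat\Theta,r,M$ by $\check\Theta,\gamma/32,C_1M$. Then the following holds with probability at least $\delta$ over the Gaussian sample points and the noise. Every solution gives a successful feedback, and a solution exists if $\bar\Theta$ is certifiable.
\end{prop}
\begin{pf}
The fit reproduces $\Theta^*\zeta$, and it maps $R$ to its truncated Hermite expansion
\begin{equation*}
R_H(x)=\sum\nolimits_{j=0}^k\frac1{j!}\,\E\,D^jR(g)\big[(x+\mathrm ig')^{\otimes j}\big],
\end{equation*}
where $g,g'\sim\mathcal N(0,\frac1{4n}I)$ are independent. We have $\|D^jR(g)\|\leq M|g|^{k+1-j}$, and the moments of $|g|$ are bounded independently of $n$. Hence $\|DR_H(x)\|\leq CM$ for $|x|\leq1$. On the unit ball, this yields
\begin{equation*}
|F-\bar\Theta\zeta|=|R-R_H+R_H(0)|\leq C_1M|x|.
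\end{equation*}
By \eqref{Pop}, $\|\Sigma_0^\dagger\|\leq Cn^k$. Since $\Pr(|w_i|>1)\leq e^{-cn}$, the Cauchy--Schwarz inequality gives $\|\E\check\Theta-\bar\Theta\|_F\leq Cn^ke^{-cn}$.

By symmetrization, $\E\|\check\Theta-\E\check\Theta\|_{(\ell)}$ is at most a constant times the sum of the expected seminorms of
\begin{equation*}
\frac1S\sum\nolimits_ig_iF(w_i)h_i^T\quad\text{and}\quad\frac1S\sum\nolimits_i\tilde\varepsilon_ih_i^T,
\end{equation*}
where the $g_i\sim\mathcal N(0,1)$ are independent and the first columns are deleted. Given the sample points, both matrices are Gaussian with covariance at most $CS^{-2}\|\sum_ih_ih_i^T\|I$. As $\E h_ih_i^T\preceq\Sigma_0^\dagger$ and $|h_i|^2\leq Cn^{2k}$, the matrix Chernoff bound \citep[Theorem 5.1.1]{Tr15} gives
\begin{equation*}
\E\big\|\textstyle\sum_ih_ih_i^T\big\|\leq C(Sn^k+n^{2k}\log n)\leq CSn^k.
\end{equation*}
With \eqref{Gauss} and Theorem~\ref{ThmNorm}, we obtain
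\begin{equation*}
\E\|\check\Theta-\bar\Theta\|_{(\ell)}\leq C\sqrt{n^{k+1}\omega_\ell/S}+Cn^ke^{-cn}.
\end{equation*}
For suitable constants, Markov's inequality yields $\|\check\Theta-\bar\Theta\|_{(\ell)}\leq\gamma/32$ with probability at least $\delta$, and $C_1M\leq\gamma/16$. Both claims now follow from Lemma~\ref{LemDet}.\hfill\qed
\end{pf}

\section{Lower bounds on the sample size}\label{SecLow}

In this section, $M=0$. A Frequentist guarantee for $M>0$ includes this case. We allow any true system and any sample points with
\begin{equation}\label{Bdd}
|F(x,u)|\leq\Lambda\ \text{ on \eqref{Constr}},\qquad\sum\nolimits_i|\tilde x_i|^{2k}\leq\Lambda S.
\end{equation}

\subsection{Arbitrary methods}

Let $v_0,\dots,v_k$ be independent and uniform on $\{\pm b^{-1/2}\}^b$, and let $V=v_0\otimes\dots\otimes v_k$. In \emph{tensor PCA} \citep{MR14}, one observes either a standard Gaussian tensor $G$ or the tensor $\mu V+G$. The \emph{advantage} of a test is the difference between its acceptance probabilities in the two cases.

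\begin{conj}[Tensor PCA]\label{Conj}
Let $k\geq2$, $\epsilon>0$, and $\mu^2=b^{(k+1)/2-\epsilon}$. No polynomial-time test has advantage at least $1/3$ for infinitely many $b$.
\end{conj}

The usual version with $v_0=\dots=v_k$ implies this one by restriction to an off-diagonal block. The conjecture is supported by lower bounds for SOS \citep{HKP17} and for low-degree tests \citep{KWB19}, and by a reduction from a variant of planted clique \citep{BB20}. We use it only in Corollary~\ref{CorLow}(b).

We hide such a tensor in the dynamics. Let $b=\lfloor n/(k+1)\rfloor$, and let $x^{(0)},\dots,x^{(k)}\in\R^b$ be disjoint blocks of $x$. For a tensor $T$, define
\begin{equation*}
U_T(x)=\langle T,x^{(0)}\otimes\dots\otimes x^{(k)}\rangle.
\end{equation*}
The gradient $\nabla U_T$ is homogeneous of degree $k$, so adding it to a polynomial system preserves Assumption~\ref{A1}. Put $U_0=(\gamma/(k+1))^{(k+1)/2}$.

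\begin{lem}\label{LemTrap}
Let $|F'|\leq\Lambda'$ on \eqref{Constr}, let $\lambda=4\Lambda'/U_0$, and let $\|T-V\|_F\leq U_0/(2\sqrt{k+1})$. Then no feedback succeeds for $\dot x=F'(x,u)+\lambda\nabla U_T(x)$.
\end{lem}
\begin{pf}
On the unit ball,
\begin{equation*}
|\nabla U_T-\nabla U_V|\leq\sqrt{k+1}\,\|T-V\|_F\leq U_0/2.
\end{equation*}
If also $U_V\geq U_0/2$, then Euler's identity gives $|\nabla U_V|\geq(k+1)U_V\geq U_0$. At such a state, every input satisfying \eqref{Constr} yields
\begin{equation*}
\tfrac{\mathrm d}{\mathrm dt}U_V\geq|\nabla U_V|\big(\lambda U_0/2-\Lambda'\big)>0.
\end{equation*}
Consider the initial state with blocks $\sqrt{\gamma/(k+1)}\,v_j$ and all other entries zero. It has $|x|^2=\gamma$ and $U_V=U_0$. Its solution either violates \eqref{Constr} or keeps $U_V\geq U_0$ forever.\hfill\qed
\end{pf}

Let $\cA$ be the linear map $T\mapsto(\nabla U_T(\tilde x_i))_{i=1}^S$. Summing over the standard basis of tensors gives $\|\cA\|_F^2\leq(k+1)b\sum_i|\tilde x_i|^{2k}$. The entries of $V$ are centred and uncorrelated with variance $b^{-(k+1)}$. Hence, for $n\geq k+1$, condition \eqref{Bdd} implies
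\begin{equation}\label{Avg}
\E|\cA V|^2\leq\eta_0:=(k+1)\Lambda S/b^k\leq CS/n^k.
\end{equation}
Thus, the data are insensitive to $V$ on average. They may still measure some directions very precisely, for instance by repeating a sample point. The next proof removes these directions from $V$, which Lemma~\ref{LemTrap} tolerates.

\begin{thm}\label{ThmRed}
Let $n\geq C$ and let \eqref{Bdd} hold. Suppose that a method returns a feedback for this system with probability at least $3/4$. Suppose further that it has the Frequentist guarantee, or that it has the Bayesian guarantee and $\tau^2n\leq\Lambda$. Then, for every $\mu^2\geq CS/n^k$, there is a test for tensor PCA with advantage at least $0.45$. Given the system and the sample points, the test calls the method once and otherwise runs in time polynomial in $n$ and $S$.
\end{thm}
\begin{pf}
If $\tau^2n\leq\Lambda$, then Lemma~\ref{LemReg} with $t=\sqrt{2n}$ provides a constant $C_0$ such that, for any polynomial system and in both senses,
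\begin{equation}\label{Crude}
\Pr\big(\|\hat\Theta-\Theta^*\|_{(\infty)}>C_0\big)\leq e^{-n}.
\end{equation}
Put $\Lambda'=\Lambda+2C_0\sqrt{1+1/\gamma}$, $\lambda=4\Lambda'/U_0$, and
\begin{equation*}
\eta=80(k+1)\eta_0/U_0^2,\qquad\Pi=\cA^T\cA(\eta I+\cA^T\cA)^{-1}.
\end{equation*}
Diagonalizing $\cA^T\cA$ shows that $\eta\Pi^2\preceq\cA^T\cA$ and $\|\cA(I-\Pi)\|^2\leq\eta$. By \eqref{Avg}, $\E\|\Pi V\|_F^2\leq\eta_0/\eta$. By Markov's inequality, $T=V-\Pi V$ thus satisfies the condition of Lemma~\ref{LemTrap} with probability at least $0.95$.

Let $\mu^2\geq\lambda^2\eta/\sigma^2$ and $\mathcal B=(\lambda/\mu)\cA(I-\Pi)$, so that $\|\mathcal B\|\leq\sigma$. Given the observed tensor $\mathcal Y$, the test draws a standard Gaussian vector $g$ and forms the data
\begin{equation*}
(\dot{\tilde x}_i)_i=(F(\tilde x_i,\tilde u_i))_i+\mathcal B\mathcal Y+(\sigma^2I-\mathcal B\mathcal B^T)^{1/2}g.
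\end{equation*}
It accepts if the method returns a feedback.

If $\mathcal Y=G$, then the last two terms add up to $\mathcal N(0,\sigma^2I)$ noise. The data are therefore distributed as for the system $F$, and the test accepts with probability at least $3/4$.

If $\mathcal Y=\mu V+G$, then, given $V$, the data are distributed exactly as for the system $F+\lambda\nabla U_T$. Fix a $V$ for which Lemma~\ref{LemTrap} applies. No feedback succeeds for this system, so a Frequentist method returns one with probability at most $1-\delta\leq1/4$.

For a Bayesian method, we apply \eqref{Crude} to this system, first over the noise and then under the posterior. Except on a set of data of probability $e^{-n}$, the posterior puts mass at least $1-e^{-n}$ on systems $F'+\lambda\nabla U_T$ with $|F'|\leq\Lambda'$ on \eqref{Constr}. By Lemma~\ref{LemTrap}, the method must then abstain.

In both cases, the test accepts $\mu V+G$ with probability at most $0.05+0.25$.\hfill\qed
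\end{pf}

\begin{cor}\label{CorLow}
Let the assumptions of Theorem~\ref{ThmRed} hold.
\begin{enumerate}
\item[(a)] Regardless of the running time, $S\geq cn^{k+1}$.
\item[(b)] Suppose that the assumptions hold for all large $n$, that the method runs in polynomial time, and that the systems and sample points can be generated in polynomial time. If Conjecture~\ref{Conj} is true, then $S\geq n^{(3k+1)/2-\epsilon}$ for every $\epsilon>0$ and all large $n$.
\end{enumerate}
\end{cor}
\begin{pf}
(a) Let $\rho_j=v_j^Tv_j'$ for independent copies $v_j'$. The second moment of the likelihood ratio of $\mu V+G$ with respect to $G$ is $\E\exp(\mu^2\prod_j\rho_j)$. We have $\E e^{t\rho_j}\leq e^{t^2/(2b)}$ and $|\rho_j|\leq1$. Integrating over $\rho_0$ first, the second moment is therefore at most
\begin{equation*}
\E\exp\big(\mu^4\rho_1^2/(2b)\big)\leq(1-\mu^4/b^2)^{-1/2}.
\end{equation*}
For $\mu^2=b/2$, the total variation distance is thus at most $\frac12(\sqrt{4/3}-1)^{1/2}<0.2$. Hence, Theorem~\ref{ThmRed} forces $CS/n^k>b/2$.

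(b) Otherwise, $CS/n^k\leq b^{(k+1)/2-\epsilon/2}$ for infinitely many $n$, and Theorem~\ref{ThmRed} contradicts the conjecture.\hfill\qed
\end{pf}

These bounds match the last and the first level of Theorem~\ref{ThmUp}. They do not restrict the Lyapunov function or the form of the feedback, and they apply to direct and indirect methods alike. They even hold if the true system happens to be linear, because a method still has to exclude a hidden nonlinearity.

Moreover, the reduction preserves the running time up to a polynomial. For odd $k$, level $\ell$ corresponds to $\mu^2$ of order $n(n/(\ell+1))^{(k-1)/2}$, which is the threshold that \cite{KWB19} find for tests of degree about $\ell$. For even $k$, we do not know whether the intermediate levels are optimal.

\subsection{Ellipsoidal regions}

We finally compare with the regions in use. For $\Delta=\Theta-\hat\Theta$ with rows in $\mathcal Z$, consider
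\begin{align*}
\mathcal E_1&=\{\Theta:\tr(\Delta\Sigma\Delta^T)\leq\sigma^2r_1\},\\
\mathcal E_2&=\{\Theta:\Delta\Sigma\Delta^T\preceq\sigma^2r_2I\},
\end{align*}
where the numbers $r_1,r_2$ are large enough for the sets to have level $\delta$. Without structural prior knowledge, the smallest $\mathcal E_1$ is the credibility region of \cite{MSA23a}. Sets of the form $\mathcal E_2$ are suited to the matrix S-lemma.

\begin{prop}\label{PropEll}
Let $n\geq C$ and $\tau^2n\leq\Lambda$, and let \eqref{Bdd} hold. With probability at least $1-e^{-n}$, the following is true. If $S\leq cn^{2k+1}$, then $\mathcal E_1$ contains a system for which no feedback succeeds. If $S\leq cn^{2k}$, then so does $\mathcal E_2$.
\end{prop}
\begin{pf}
For $\Theta=\Theta^*$, the trace and the first diagonal entry of $\sigma^{-2}\Delta\Sigma\Delta^T$ are chi-squared with $nq$ and $q$ degrees of freedom, respectively. Since $\delta\geq3/4$, it follows that $r_1\geq cn^{k+1}$ and $r_2\geq cn^k$.

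By \eqref{Avg}, some $V$ has $|\cA V|^2\leq CS/n^k$. Take $\Lambda'$ and $\lambda$ from the proof of Theorem~\ref{ThmRed}, and let $\Delta\zeta=\lambda\nabla U_V$. Then
\begin{equation*}
\tr(\Delta\Sigma\Delta^T)=\lambda^2|\cA V|^2\leq CS/n^k,
\end{equation*}
so $\hat\Theta+\Delta$ lies in the respective set. By \eqref{Crude}, $|\hat\Theta\zeta|\leq\Lambda'$ on \eqref{Constr} with probability at least $1-e^{-n}$. On this event, Lemma~\ref{LemTrap} applies with $T=V$.\hfill\qed
\end{pf}

Therefore, the loss is caused by the sets themselves. Even an exact solution of the robust control problem over $\mathcal E_1$ or $\mathcal E_2$ needs a higher order of samples than level $0$ of \eqref{Prog}.

\section{Example}\label{SecEx}

Let $k=3$, $n=2m$, and $\gamma=1/8$. Consider $m$ double integrators with a polynomial coupling,
\begin{equation*}
\dot x=\begin{bmatrix}0&I\\0&0\end{bmatrix}x+\begin{bmatrix}0\\I\end{bmatrix}u+\Theta_1\zeta(x,u),
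\end{equation*}
where $\Theta_1$ has rows in $\mathcal Z$ and $\|\Theta_1\|_{(0)}<1/8$. No part of this structure is known to the designer. The choice
\begin{equation*}
Q=\frac14\begin{bmatrix}2I&-I\\-I&2I\end{bmatrix},\qquad Y=-\frac14\begin{bmatrix}2I&I\end{bmatrix}
\end{equation*}
gives $Q\succeq\frac14I$ and $\|N\|=\sqrt{10}/4$. The linear part contributes $-\frac12I$ to $\He(A_{\Theta^*}N)$. By \eqref{Pert}, the system is therefore certifiable. It also satisfies $|F|\leq4$ on \eqref{Constr}, so that all our bounds apply. Table~\ref{Tab} lists the resulting orders.

\begin{table}[h]
\centering
\caption{Orders of the sample size for $k=3$ and Gaussian sample points. The starred entry assumes Conjecture~\ref{Conj}.}\label{Tab}
\begin{tabular}{lll}
Method & Necessary & Sufficient\\\hline
Robust for $\mathcal E_1$ & $n^7$ & \\
Robust for $\mathcal E_2$ & $n^6$ & \\
Polynomial time & $n^{5-o(1)}$ (*) & $n^5$\\
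Level $\ell$ of \eqref{Prog} & & $n^5/(\ell+1)$\\
Any Frequentist method & $n^4$ & $n^4$
\end{tabular}
\end{table}

\section{Conclusion}

We determined the order of the sample size for the guaranteed stabilization of bounded, certifiable polynomial systems under Gaussian noise. For a Frequentist guarantee, it is $n^{k+1}$. In polynomial time, it is $n^{(3k+1)/2}$ up to a subpolynomial factor, where the lower bound relies on the tensor PCA conjecture. A single hierarchy attains both orders and also carries a Bayesian guarantee, whereas the credibility ellipsoid needs order $n^{2k+1}$ samples.

Our results concern a bounded operating region, and we have not optimized the constants. The lower bounds apply to guarantees that hold for the given sample points. It remains open whether adaptively chosen experiments can close the gap between tractable and unrestricted designs.

\begin{thebibliography}{99}
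\bibitem[Ahmadi(2012)]{Ah12} A.A. Ahmadi. On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields. \emph{American Control Conference}, 2012.
\bibitem[Bandeira et al.(2020)]{BKW20} A.S. Bandeira, D. Kunisky, and A.S. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
\bibitem[Berthet and Rigollet(2013)]{BR13} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem[Bhattiprolu et al.(2017)]{BGL17} V. Bhattiprolu, V. Guruswami, and E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. \emph{APPROX/RANDOM}, 2017.
\bibitem[Bisoffi et al.(2022)]{BDT22} A. Bisoffi, C. De Persis, and P. Tesi. Data-driven control via Petersen's lemma. \emph{Automatica}, 145, 2022.
\bibitem[Br\"andle et al.(2026)]{Br26} F. Br\"andle, N. Chatzikiriakos, A. Iannelli, and F. Allg\"ower. Beyond bounded noise: Stochastic set-membership estimation for nonlinear systems. arXiv:2604.00561, 2026.
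\bibitem[Brennan and Bresler(2020)]{BB20} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem[Chandrasekaran and Jordan(2013)]{CJ13} V. Chandrasekaran and M.I. Jordan. Computational and statistical tradeoffs via convex relaxation. \emph{PNAS}, 110, 2013.
\bibitem[Dai and Sznaier(2021)]{DS21} T. Dai and M. Sznaier. A semi-algebraic optimization approach to data-driven control of continuous-time nonlinear systems. \emph{IEEE Control Systems Letters}, 5, 2021.
\bibitem[Guo et al.(2022)]{GDT22} M. Guo, C. De Persis, and P. Tesi. Data-driven stabilization of nonlinear polynomial systems with noisy data. \emph{IEEE Trans. Automatic Control}, 67, 2022.
\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{HT99} U. Haagerup and S. Thorbj{\o}rnsen. Random matrices and K-theory for exact $C^*$-algebras. \emph{Documenta Mathematica}, 4, 1999.
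\bibitem[Hastings(2020)]{Ha20} M.B. Hastings. Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum}, 4, 2020.
\bibitem[Hopkins et al.(2015)]{HSS15} S.B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-square proofs. \emph{COLT}, 2015.
\bibitem[Hopkins et al.(2017)]{HKP17} S.B. Hopkins, P.K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.
\bibitem[Huang et al.(2026)]{HCW26} H. Huang, M.K. Camlibel, and H.J. van Waarde. A new noise model for data-driven control: Generalized Frobenius norm bounds. arXiv:2606.28557, 2026.
\bibitem[Koochakzadeh and Makin(2026)]{KM26} A. Koochakzadeh and J.G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.
\bibitem[Kunisky et al.(2019)]{KWB19} D. Kunisky, A.S. Wein, and A.S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
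\bibitem[Martin et al.(2023a)]{MSA23a} T. Martin, T.B. Sch\"on, and F. Allg\"ower. Gaussian inference for data-driven state-feedback design of nonlinear systems. \emph{IFAC World Congress}, 2023. arXiv:2211.05639.
\bibitem[Martin et al.(2023b)]{MSA23b} T. Martin, T.B. Sch\"on, and F. Allg\"ower. Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey. \emph{Annual Reviews in Control}, 56, 2023.
\bibitem[Montanari and Richard(2014)]{MR14} A. Montanari and E. Richard. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem[Oliveira(2016)]{Ol16} R.I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 2016.
\bibitem[Pisier(2014)]{Pi14} G. Pisier. Random matrices and subexponential operator spaces. \emph{Israel J. Mathematics}, 203, 2014.
\bibitem[Prajna et al.(2004)]{PPW04} S. Prajna, A. Papachristodoulou, and F. Wu. Nonlinear control synthesis by sum of squares optimization: A Lyapunov-based approach. \emph{Asian Control Conference}, 2004.
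\bibitem[Reznick(1995)]{Re95} B. Reznick. Uniform denominators in Hilbert's seventeenth problem. \emph{Mathematische Zeitschrift}, 220, 1995.
\bibitem[Tropp(2015)]{Tr15} J.A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\bibitem[Tsiamis et al.(2023)]{Ts23} A. Tsiamis, I. Ziemann, N. Matni, and G.J. Pappas. Statistical learning theory for control: A finite-sample perspective. \emph{IEEE Control Systems}, 43, 2023.
\bibitem[Umenberger et al.(2019)]{Um19} J. Umenberger, M. Ferizbegovic, T.B. Sch\"on, and H. Hjalmarsson. Robust exploration in linear quadratic reinforcement learning. \emph{NeurIPS}, 2019.
\bibitem[van Waarde et al.(2022)]{vW22} H.J. van Waarde, M.K. Camlibel, and M. Mesbahi. From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma. \emph{IEEE Trans. Automatic Control}, 67, 2022.
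\bibitem[Wein et al.(2019)]{WEM19} A.S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.
\end{thebibliography}

\end{document}
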